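# Critical Dimension Four for Basis Pursuit with Low-Pass Correlated Gaussian Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis Pursuit with an uncorrelated Gaussian design needs about $2K\log(N/K)$ measurements to retrieve a very sparse signal. A replica calculation of Ramezanali, Mitra and Sengupta predicts that correlations multiply this number by a factor of at least one. We determine, up to constants, how far spatial correlations can lower it. The variables lie on a periodic $d$-dimensional lattice. Their covariance is stationary, positive definite and low-pass, meaning that its spectrum decreases with frequency up to fixed factors. The measurements are noiseless, the signal has random support and symmetric random signs, and $N\to\infty$ at a small fixed density $K/N$. We prove that the least number of measurements attainable in this class has order $K\log(N/K)$ for $d\le3$, order $K\log\log(N/K)$ for $d=4$, and order $K$ for $d\ge5$. The lower bounds are uniform in the correlation length and the smoothness of the covariance. An explicit mixture of Gaussian kernels, tuned to the density, attains them.**

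***Index Terms*—Compressed sensing, Basis Pursuit, stationary correlations, phase transition, critical dimension.**

## I. Introduction

Basis Pursuit estimates a sparse vector $\mathbf x_0\in\mathbb R^N$ from $\mathbf y=\mathbf H\mathbf x_0\in\mathbb R^M$ by minimizing $\|\mathbf x\|_1$ subject to $\mathbf H\mathbf x=\mathbf y$. When $\mathbf H$ has independent Gaussian entries and a small fraction $\rho$ of the signal is nonzero, the transition from failure to success occurs at $\alpha=M/N\sim2\rho\log(1/\rho)$ [1].

Ramezanali, Mitra and Sengupta [2] studied Gaussian designs with $E[H_{ia}H_{jb}]=C_{ij}D_{ab}/M$ and $D_{aa}=1$. Their replica calculation, motivated by $\mathbf D$ near the identity, gives

$$\alpha\sim2\psi_K(\mathbf D)\,\rho\log(1/\alpha),\qquad\psi_K(\mathbf D)\ge1. \tag{1}$$

Here $\psi_K$ is the average normalized trace of the inverse of a random $K\times K$ principal submatrix. Their main example, $D_{ab}=c^{|a-b|}$, models correlations that decay with distance. Eq. (1) suggests that no correlation of this kind can bring the boundary below order $\rho\log(1/\rho)$. We show that the truth of this suggestion depends on the dimension of the space containing the sites.

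Rigorous results for correlated designs include sufficient conditions based on restricted eigenvalues [3] and precise characterizations for well-conditioned covariances [4], [5]. Huang [5] also gave block-diagonal examples in which the boundary moves in either direction. These works do not settle our question, since the condition number may diverge as the correlation length grows. The lower bounds of order $K\log(N/K)$ that hold for all matrices concern uniform [6] or stable [7] recovery. They do not apply to exact recovery of one random signal.

On the constructive side, Barvinok, Lee and Novik [8] used clusters of nearby points to build centrally symmetric polytopes with arbitrarily many vertices in which most small vertex sets span faces. Guarantees for total variation minimization [9] and for off-the-grid random features [10] cover strongly correlated columns, but they assume separated spikes and retain logarithmic factors. A random support is not separated, and its close pairs turn out to decide the answer. We know of no earlier lower bound that is uniform over decaying correlations, or of an earlier identification of a critical dimension for this problem.

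*Outline of the Paper:* Section II defines the model and states the results. Section III proves the lower bound, and Section IV constructs a covariance that attains it. Three auxiliary estimates are proved in the Appendix.

## II. Problem Formulation

The sites form the torus $\prod_{i=1}^d\mathbb Z/n_i\mathbb Z$, with $N=\prod n_i$. The limit $N\to\infty$ means $\min n_i\to\infty$ at fixed $\rho$. We write $|\cdot|$ for the maximum norm, both for displacements and for frequencies $\omega\in(-\pi,\pi]^d$, $\omega_i\in2\pi\mathbb Z/n_i$.

The design is $\mathbf H=M^{-1/2}\mathbf C^{1/2}\mathbf G\mathbf D^{1/2}$, where $\mathbf G$ is standard Gaussian, $\mathbf C$ is positive definite, and

$$D_{ab}=\frac1N\sum_\omega F(\omega)e^{i\omega\cdot(a-b)},\qquad F(\omega)=F(-\omega)>0.$$

Recovery is unaffected by $\mathbf C$ or by rescaling $\mathbf D$, so we may ignore the normalization $D_{aa}=1$. For $\Gamma\ge1$, we call $\mathbf D$ *$\Gamma$-low-pass* if

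$$F(\omega')\le\Gamma F(\omega)\quad\text{whenever }|\omega'|\ge\Gamma|\omega|. \tag{2}$$

This class contains the identity and the equicorrelated matrices of [2]. For a constant $\Gamma=\Gamma_d$, it also contains the periodization of every summable scale mixture of Gaussian kernels (Lemma 3). In particular it contains the periodized exponential and Matérn kernels, for all values of their parameters.

The entries of $\mathbf x_0$ are independent of each other and of $\mathbf G$. Each is positive with probability $\rho/2$, negative with probability $\rho/2$, and zero otherwise. Let $A$ be the set of active sites, $s_a$ their signs, and $K=\rho N$. *Success* means that $\mathbf x_0$ is the unique solution of Basis Pursuit. Put

$$\Lambda_d(\rho)=\begin{cases}\log(1/\rho),&d\le3,\\ \log\log(1/\rho),&d=4,\\ 1,&d\ge5.\end{cases}$$

**Proposition 1** (Lower Bound for All Low-Pass Covariances)**.** *For every $d$ and $\Gamma$ there are $c_0,\rho_0>0$ with the following property. Fix $\rho<\rho_0$, and let $\mathbf D$ be $\Gamma$-low-pass, depending arbitrarily on $\rho$ and on the torus. If $M\le c_0K\Lambda_d(\rho)$, the probability of success tends to $0$ as $N\to\infty$.*

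**Proposition 2** (A Matching Covariance)**.** *For every $d$ there are $C_0,\rho_0>0$ with the following property. Fix $\rho<\rho_0$, and let $\mathbf D$ be the periodization of the kernel (15) below, which is $\Gamma_d$-low-pass. If $M\ge C_0K\Lambda_d(\rho)$, the probability of success tends to $1$ as $N\to\infty$.*

Both proofs use a dual description of the threshold. Let $X\sim\mathcal N(0,\mathbf D)$ and $\|u\|_*=\|\mathbf D^{-1/2}u\|_2$. Let $\mathcal K$ be the cone of functions $f$ on the torus such that, for some *level* $\tau\ge0$,

$$\|f\|_\infty\le\tau,\qquad f(a)=\tau s_a\quad(a\in A).$$

Define $\delta=E_X\operatorname{dist}_*(X,\mathcal K)^2$. The next statement is Theorem II of [11], applied to the function $\|\mathbf D^{-1/2}\cdot\|_1$, with the statistical dimension written in its polar form.

**Proposition 3** (Location of the Transition [11])**.** *Fix $\mathbf x_0\ne0$ and $\eta\in(0,1)$, and let $w=\sqrt{8N\log(4/\eta)}$. The probability of success is at most $\eta$ if $M\le\delta-w$, and at least $1-\eta$ if $M\ge\delta+w$.*

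Since $\sqrt N=o(K)$, it suffices to estimate $\delta$ for typical $\mathbf x_0$. We use Gaussian concentration, Sudakov's minoration and Dudley's entropy bound in their standard forms [12].

Implicit constants depend only on $d$ and $\Gamma$. We take $\rho$ small and then $N$ large, always uniformly in $\mathbf D$. Table I lists the remaining notation. For each fixed $j$, the shell $S_j$ has $\asymp2^{-jd}N$ elements.

TABLE I: Notation.

| Symbol | Description |
|---|---|
| $\hat u(\omega)$ | $\sum_bu(b)e^{-i\omega\cdot b}$ |
| $\partial_iu(b)$ | $u(b+\mathbf e_i)-u(b)$ |
| $\Delta_vu(a)$ | $u(a+v)+u(a-v)-2u(a)$ |
| $S_j$ | Frequencies with $\pi2^{-j-1}<\lvert\omega\rvert\le\pi2^{-j}$ |
| $\ell=2^J$ | A length chosen in each proof |

## III. Basis Pursuit with a Low-Pass Design Matrix

We now prove Proposition 1. If $M<|A|$, the active columns are linearly dependent and $\mathbf x_0$ cannot be the unique minimizer. This settles $d\ge5$, so assume $d\le4$. The argument rests on two observations about $f\in\mathcal K$.

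1) Opposite signs at displacement $v$ force a curvature of order $\tau/|v|^2$. Summing the squared curvatures leads to $\sum_v|v|^{-4}$, which changes behavior at $d=4$. For $d\le4$, the covariance must be rough at short distances to supply this curvature.

2) Every active site is an extremum of $f$. For a rough field, this constraint has a cost on each of many scales, and the costs add.

### A. Preliminary choices

Fix an integer $q$ with $2^{q-1}\ge\Gamma$. Fix $\gamma=\gamma(d,\Gamma)\in(0,1]$ such that $|S_{j+q}|\ge\gamma\Gamma2^{-jd}N$ for each $j$ and large $N$. Let $m=c_1\Lambda_d(\rho)$, where $c_1\in(0,1]$ will be chosen last. No implicit constant depends on $c_1$. Define $\ell=2^J$, $\Sigma$ and $W$ by

$$2^{-d}\frac\gamma8<m\rho\ell^d\le\frac\gamma8,\qquad\Sigma=\sum_{0<|v|\le\ell}|v|^{-4},\qquad W=\ell^{4-d}\Sigma.$$

Then $W\ge\ell$ for $d\le3$, and $W\asymp\log\ell$ for $d=4$. For small $\rho$, both $m$ and $W$ are large, and

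$$W\ge m^6,\qquad\log W\gtrsim\Lambda_d(\rho). \tag{3}$$

Let $B$ consist of the active sites with no other active site within distance $5\ell$. Let $B'$ consist of the positive sites $a$ whose only other active site within distance $5\ell$ is a negative site $a+v_a$ with $|v_a|\le\ell$. Each of these two sets is $5\ell$-separated.

Any given $(11\ell)^d$ sites are all inactive with probability at least $2/3$. The sums below have bounded terms with finite dependence range, so their variances are $O(N)$. Thus, with probability tending to one,

$$|A|\le2K,\qquad|B|\ge K/2,\qquad\sum_{a\in B'}|v_a|^{-4}\ge K\rho\Sigma/8. \tag{4}$$

Fix such a signal. Suppose, for a contradiction, that the event

$$\mathcal E=\{\operatorname{dist}_*(X,\mathcal K)^2\le mK\}$$

has probability at least $1/2$. On $\mathcal E$, choose $f=X+h\in\mathcal K$, of level $\tau$, with $\|h\|_*^2\le mK$.

For $0\le j<J$ put

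$$F_j=\max_{|\omega|>\pi2^{-j-1}}F(\omega),\qquad\sigma_j^2=2^{-jd}F_j.$$

The numbers $F_j$ are nondecreasing, and (2) gives

$$F\le F_j\ \text{ on }S_j,\qquad F\ge F_j/\Gamma\ \text{ on }S_{j+q}. \tag{5}$$

We measure roughness through

$$V(r)=\sum_{j<J}\sigma_j^2\min(1,2^{-j}r)^4,\qquad U(r)=V(r)/r^4.$$

Both functions are positive, $V$ is nondecreasing, and $U$ is nonincreasing. Also $V(\ell)=\sum_j\sigma_j^2$.

Let $u^{\rm hi}$ be the projection of $u$ on the frequencies $S_0\cup\dots\cup S_{J-1}$, and let $u^{\rm lo}=u-u^{\rm hi}$. Then

$$f=X^{\rm hi}+h^{\rm hi}+f^{\rm lo}.$$

The projection $h_j$ of $h$ on $S_j$ satisfies $\|h_j\|_2^2\le F_j\|h_j\|_*^2$. Moreover $\|f^{\rm lo}\|_2^2\le\tau^2N$ and $\ell^{-d}N\lesssim mK$. Apply Lemma 1 to each $h_j$ and to $f^{\rm lo}$, on either $B$ or $B'$. It gives nonnegative numbers $\beta_{aj},\beta_a$ such that, for all $|v|\le\ell$,

$$|\Delta_vh^{\rm hi}(a)|\le\sum_{j<J}\sigma_j\beta_{aj}\min(1,2^{-j}|v|)^2,\qquad\sum_{a,j}\beta_{aj}^2\lesssim\|h\|_*^2, \tag{6}$$

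$$|\Delta_vf^{\rm lo}(a)|\le\tau\beta_a|v|^2/\ell^2,\qquad\sum_a\beta_a^2\lesssim mK. \tag{7}$$

Eq. (6) holds for every function $h$.

### B. Close pairs force roughness

We first bound $\tau$ from below. Put $\tilde F=\min(F,F_{J-1})$, and let $P$ be the Fourier multiplier $(\tilde F/F)^{1/2}\le1$. By (5),

$$Z:=E\|PX\|_2^2=\sum_\omega\tilde F(\omega)\ge\gamma NV(\ell).$$

The variance of $\|PX\|_2^2$ is at most $2F_{J-1}Z$, and $F_{J-1}\le\ell^dV(\ell)$. Hence $\|PX\|_2^2\ge\gamma NV(\ell)/2$ with probability tending to one. On the other hand,

$$\|Ph\|_2^2\le F_{J-1}mK\le\gamma NV(\ell)/8.$$

Since $\|Pf\|_2\le\tau\sqrt N$, the triangle inequality gives

$$V(\ell)\lesssim\tau^2. \tag{8}$$

Next, each $a\in B'$ has $f(a)=\tau$, $f(a+v_a)=-\tau$ and $f(a-v_a)\le\tau$. Therefore $|\Delta_{v_a}f(a)|\ge2\tau$. By (5), $E(\Delta_vX^{\rm hi}(a))^2\lesssim|v|^4U(1)$. Markov's inequality shows that, with probability at least $0.9$,

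$$\sum_{a\in B'}|v_a|^{-4}\big(\Delta_{v_a}X^{\rm hi}(a)\big)^2\lesssim KU(1).$$

By (6) and Cauchy–Schwarz, the corresponding sum for $h^{\rm hi}$ is $\lesssim mKU(1)$. By (7), the sum for $f^{\rm lo}$ is $\lesssim mK\tau^2\ell^{-4}$. Using (4) and $\rho\Sigma\gtrsim W/(m\ell^4)$, we obtain

$$W\tau^2\ell^{-4}\lesssim m^2\big(U(1)+\tau^2\ell^{-4}\big).$$

Since $m^2\le W^{1/3}$ and $W$ is large, the last term can be absorbed. Together with (8), this yields

$$U(\ell)\lesssim\tau^2\ell^{-4}\le W^{-1/2}U(1) \tag{9}$$

on an event $\mathcal E'\subset\mathcal E$ of probability at least $1/3$. In particular, the deterministic inequality $U(\ell)\lesssim W^{-1/2}U(1)$ holds.

### C. Selection of scales

Let $r^*$ be the largest power of two in $[1,\ell]$ with $U(r^*)\ge W^{-1/4}U(1)$. By (9), $r^*<\ell$, and

$$U(2r^*)<W^{-1/4}U(1),\qquad U(\ell)\lesssim W^{-1/4}U(r^*). \tag{10}$$

We use a standard discretization of quasi-concave functions (see [13]). Set $r_0=1$. Given $r_k$, let $r_{k+1}$ be the least power of two $r\le r^*$ satisfying both

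$$V(r)\ge2V(r_k),\qquad U(r)\le U(r_k)/2.$$

If there is none, declare $k$ the last index and put $r_{k+1}=2r^*$. Let $R_k$ be the largest power of two in $[r_k,r^*]$ with $V(R_k)<2V(r_k)$. Then $r_k\le R_k<r_{k+1}$. Monotonicity gives, for indices $k\le l$,

$$V(R_k)\le2^{1+k-l}V(R_l),\qquad U(R_l)\le2^{1+k-l}U(R_k). \tag{11}$$

The number $r=r_{k+1}/2$ violates one of the two defining conditions.

- If $U(r)>U(r_k)/2$, then $U(r_{k+1})\ge U(r_k)/32$.
- If $V(r)<2V(r_k)$, then $r\le R_k$, so $U(r_{k+1})\ge V(r_k)/(2R_k)^4$.

In both cases $U(r_k)/U(r_{k+1})\le32(R_k/r_k)^4\le(1+R_k/r_k)^9$. Multiplying over $k$ and using (10), we get

$$\sum_k\log(1+R_k/r_k)\ge\tfrac1{36}\log W. \tag{12}$$

### D. Isolated sites pay for roughness

Let $I_k=\{0,r_k,2r_k,\dots,R_k\}$, and define

$$\mathcal N(u)^2=\sum_{a\in B}\sum_k\frac1{V(R_k)}\Big(\max_{t\in I_k}s_a\Delta_{t\mathbf e_1}u(a)\Big)^2.$$

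Each maximum is nonnegative, because $0\in I_k$, and is subadditive in $u$. Hence $\mathcal N$ is subadditive. Also $\mathcal N(f)=0$, because $s_af$ attains its maximum at $a$.

We claim that, for every $h$,

$$\mathcal N(h^{\rm hi})\lesssim\|h\|_*. \tag{13}$$

By (6), it suffices to bound the operator norm of the matrix

$$T_{kj}=\sigma_j\min(1,2^{-j}R_k)^2/\sqrt{V(R_k)}.$$

Its rows are unit vectors. For $k\le i\le l$, (11) gives

$$\sum_{2^j\le R_i}T_{lj}^2\le\frac{V(R_i)}{V(R_l)}\le2^{1+i-l},\qquad\sum_{2^j>R_i}T_{kj}^2\le\frac{U(R_i)}{U(R_k)}\le2^{1+k-i}.$$

Take $i=\lfloor(k+l)/2\rfloor$ and apply Cauchy–Schwarz on the two ranges of $j$. Rows $k$ and $l$ then have inner product $\lesssim2^{-|k-l|/4}$. The row sums of $TT^\top$ are bounded, which proves (13).

On $\mathcal E'$, Eqs. (7), (9) and (11) give

$$\mathcal N(-f^{\rm lo})^2\lesssim mK\tau^2\ell^{-4}\sum_k\frac1{U(R_k)}\lesssim mK\frac{\tau^2\ell^{-4}}{U(r^*)}\le mK.$$

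Since $X^{\rm hi}=f-h^{\rm hi}-f^{\rm lo}$, it follows that

$$\mathcal N(X^{\rm hi})^2\lesssim mK\quad\text{on }\mathcal E'. \tag{14}$$

We now bound the same quantity from below. For distinct $t,t'\in I_k$, apply Lemma 2 on the shells $S_{j+q}$ with $j+q<J$, and use (5):

$$\begin{aligned}E\big(\Delta_{t\mathbf e_1}X^{\rm hi}(a)-\Delta_{t'\mathbf e_1}X^{\rm hi}(a)\big)^2&\gtrsim\sum_{j<J-q}\sigma_j^2\min(1,2^{-j}r_k)^4\\&\ge r_k^4\big(U(r_k)-16^qU(\ell)\big)\\&\ge V(R_k)/4.\end{aligned}$$

The last step uses (10) and $V(R_k)<2V(r_k)$. By Sudakov's minoration,

$$E\max_{t\in I_k}s_a\Delta_{t\mathbf e_1}X^{\rm hi}(a)\gtrsim\sqrt{V(R_k)\log(1+R_k/r_k)}.$$

Jensen's inequality, (4) and (12) now give $E\,\mathcal N(X^{\rm hi})\gtrsim\sqrt{K\log W}$. By (13) and subadditivity, $\mathcal N(X^{\rm hi})$ is an $O(1)$-Lipschitz function of the standard Gaussian vector $\mathbf D^{-1/2}X$. Thus $\mathcal N(X^{\rm hi})^2\gtrsim K\log W$ with probability tending to one.

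Comparison with (14) gives $\log W\lesssim m=c_1\Lambda_d(\rho)$, which contradicts (3) if $c_1$ is small enough. Hence $P(\mathcal E)<1/2$ and $\delta\ge mK/2$. Proposition 3 completes the proof of Proposition 1, with $c_0=c_1/4$. ∎

## IV. An Optimal Kernel in the Very Sparse Limit

To prove Proposition 2, we choose a field that is just smooth enough to have bounded curvature. Its kernel is

$$\kappa(v)=\sum_{j=0}^Jw_j^2\,e^{-\|v\|_2^2/4^j},\qquad w_j=\frac{4^{j-J}}{(1+J-j)^2}, \tag{15}$$

and $D_{ab}=\sum_{v\equiv a-b}\kappa(v)$. The length $\ell=2^J$ is chosen as follows.

- For $d\le3$, take $\ell=1$.
- For $d=4$, take the largest power of two with $\rho\ell^4\le\log^{-5}(1/\rho)$.
- For $d\ge5$, take the largest power of two with $\rho\ell^d\le1$.

In every case $\log(e/(\rho\ell^d))\asymp\Lambda_d(\rho)$.

In this section only, enlarge $S_J$ to $\{|\omega|\le\pi/\ell\}$. Put $p=d+4$. For $0\le i\le J$ and $\omega\in S_i$,

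$$F(\omega)\asymp w_i^22^{id}\asymp\sum_{j=0}^Jw_j^22^{jd}(1+2^j|\omega|)^{-2p}. \tag{16}$$

Indeed, Lemma 3 gives $F(\omega)\asymp\sum_jw_j^22^{jd}e^{-4^j\|\omega\|_2^2/4}$. In both sums the term $j=i$ has order $w_i^22^{id}$, and the terms $j<i$ decay geometrically. For $j>i$, the coefficient grows by at most $2^{(j-i)(d+4)}(1+j-i)^4$. This growth is overcome by the last factor, since $2^j|\omega|\ge2^{j-i}$.

### A. Flattening the field

Let $\mathcal Q$ consist of the operators $1$, $\ell\partial_i$ and $\ell^2\partial_i\partial_k$. Define

$$\mathcal T=\{u:\|Qu\|_\infty\le t\text{ for all }Q\in\mathcal Q\}.$$

Each $Q$ has a multiplier of size $\lesssim4^{J-j}$ on $S_j$. By (16), $E(QX(b))^2\lesssim1$. For $0<|b-b'|\le\ell$ we also have

$$E\big(QX(b)-QX(b')\big)^2\lesssim\sum_{j=0}^J\frac{\min(1,2^{-j}|b-b'|)^2}{(1+J-j)^4}\lesssim\log^{-3}\frac{e\ell}{|b-b'|}.$$

A box of side at most $\ell$ therefore has metric entropy $\lesssim\varepsilon^{-2/3}$ at radius $\varepsilon$. Dudley's integral converges, so the expected maximum of $|QX|$ on the box is $O(1)$.

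Partition the torus into at most $2^dN/\ell^d$ such boxes. By concentration, we can choose $t^2\asymp\Lambda_d(\rho)$ so that the constraints defining $\mathcal T$ fail on any one box with probability at most $2^{-d-1}\rho\ell^d$.

The Gaussian correlation inequality [14] states that symmetric convex sets are positively correlated under a centered Gaussian measure. Applied to the boxes, it gives $P(X\in\mathcal T)\ge e^{-K}$. The distance to $\mathcal T$ is 1-Lipschitz in $\mathbf D^{-1/2}X$, so concentration gives $E\operatorname{dist}_*(X,\mathcal T)\le\sqrt{2K}$. Its variance is at most one, whence

$$E\operatorname{dist}_*(X,\mathcal T)^2\le2K+1. \tag{17}$$

### B. Inserting the peaks

We turn any $u\in\mathcal T$ into an element of $\mathcal K$ by correcting its value and gradient at each active site. The idea comes from the interpolating certificates of [15]. Here each correction has its own width.

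For $a\in A$, let $j(a)$ be the largest $j\le J$ such that no other active site is at distance less than $2^j$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that vanishes for $|x|\ge1/2$, with $\phi(0)=1$ and $1-\phi(x)\gtrsim|x|^2$ for $|x|\le1/2$. The functions $\phi_a(b)=\phi(2^{-j(a)}(b-a))$ have disjoint supports. Put

$$L_a(b)=u(a)+\sum_i(b-a)_i\partial_iu(a),\qquad f=u+\sum_{a\in A}\phi_a(\tau s_a-L_a).$$

Summing differences along a shortest lattice path shows that, on the support of $\phi_a$,

$$|u(b)-L_a(b)|\lesssim t|b-a|^2/\ell^2\lesssim t(1-\phi_a(b)).$$

On that support we also have

$$f=\phi_a\tau s_a+(1-\phi_a)u+\phi_a(u-L_a).$$

Consequently $f\in\mathcal K$ when $\tau$ is a sufficiently large constant multiple of $t$.

Write $f-u=\sum_jy_j$, where $y_j$ collects the $K_j$ sites with $j(a)=j$. Each summand of $y_j$ has the form $\tau\chi_a(2^{-j}(b-a))$, where $\chi_a$ is supported in the unit cube and has bounded derivatives up to order $p$. The centers are $2^j$-separated, so the supports of the $p$-th differences have bounded overlap. By Parseval's identity,

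$$\frac1N\sum_\omega(1+2^j|\omega|)^{2p}|\hat y_j(\omega)|^2\lesssim\|y_j\|_2^2+4^{jp}\sum_i\|\partial_i^py_j\|_2^2\lesssim\tau^22^{jd}K_j.$$

Cauchy–Schwarz and (16) give

$$\frac{|\sum_j\hat y_j(\omega)|^2}{F(\omega)}\lesssim\sum_j\frac{(1+2^j|\omega|)^{2p}|\hat y_j(\omega)|^2}{w_j^22^{jd}}.$$

Summing over $\omega$, we obtain

$$\|f-u\|_*^2\lesssim\tau^2\Psi,\qquad\Psi=\sum_{a\in A}w_{j(a)}^{-2}. \tag{18}$$

### C. Counting close pairs

Given $a\in A$, the event $j(a)=j<J$ requires another active site within distance $2^{j+1}$. Its probability is $\lesssim\rho2^{jd}$. Hence

$$E\Psi\lesssim K\Big(1+\rho\ell^d\sum_{i=1}^J2^{(4-d)i}(1+i)^4\Big).$$

The sum is empty for $d\le3$, is $O(\log^5(1/\rho))$ for $d=4$, and is bounded for $d\ge5$. Our choice of $\ell$ thus gives $E\Psi\lesssim K$. Finite dependence range gives $\Psi\lesssim K$ with probability tending to one. For such signals, (17) and (18) imply $\delta\lesssim K\Lambda_d(\rho)$. Proposition 3 completes the proof of Proposition 2. ∎

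Some hypothesis such as (2) is needed in Proposition 1. A five-dimensional torus with pairwise coprime sides is a cyclic group. Proposition 2 therefore supplies circulant covariances on a one-dimensional ring for which $O(K)$ measurements suffice.

## V. Conclusion

Among stationary low-pass Gaussian designs, the best phase boundary for very sparse signals with symmetric random signs has order $\rho\Lambda_d(\rho)$. In one, two and three dimensions, the lower bound of order $\rho\log(1/\rho)$ suggested by (1) holds for every such covariance, however far it is from the identity. In four dimensions the logarithm can be reduced to an iterated logarithm and no further. Above four it can be removed. Eq. (1) thus fails by an unbounded factor for suitable positive, isotropic, decaying correlations in every dimension $d\ge4$.

We have not determined the leading constants or treated nonperiodic boundaries, and we make no claim about robustness to noise.

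## Appendix

**Lemma 1** (Local Curvature)**.** *Let $0\le j\le J$, let $\hat u$ be supported in $|\omega|\le\pi2^{-j}$, and let $B$ be $5\ell$-separated. There are numbers $\beta_a\ge0$ with $\sum_{a\in B}\beta_a^2\lesssim2^{-jd}\|u\|_2^2$ and*

$$|\Delta_vu(a)|\le\beta_a\min(1,2^{-j}|v|)^2\qquad(a\in B,\ |v|\le\ell).$$

*Proof.* We first prove a large sieve inequality by Gallagher's method [16]. Put $L=2^j$. Let $z$ be the restriction of $u$ to an $L$-separated set, and let $\chi$ be the indicator of $\{0,\dots,L-1\}^d$. Then $\|z*\chi\|_2=L^{d/2}\|z\|_2$, and $|\hat\chi|\ge(2L/\pi)^d$ on $|\omega|\le\pi/L$. Therefore

$$\|z\|_2^2=\langle u,z\rangle\le\|u\|_2\,(\pi/2L)^d\,\|z*\chi\|_2,$$

which gives $\|z\|_2^2\lesssim L^{-d}\|u\|_2^2$.

For each $a\in B$, choose a point maximizing $|u|$ within distance $2\ell$ of $a$. These points are $L$-separated, so the squared maxima sum to $\lesssim L^{-d}\|u\|_2^2$. The same bound holds for each function $L^2\partial_i\partial_ku$, which has the same frequency restriction and norm at most $\pi^2\|u\|_2$.

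Finally, $|\Delta_vu(a)|$ is at most four times the local maximum of $|u|$. Expanding along lattice paths also writes $\Delta_vu(a)$ as a sum of at most $d^2|v|^2$ terms $\pm\partial_i\partial_ku(b)$ with $|b-a|\le2\ell$. Take $\beta_a$ to be a constant times the sum of all these local maxima. ∎

**Lemma 2** (Separation of Second Differences)**.** *Fix $i\ge0$, $r>0$ and integers $t,t'\ge0$ with $|t-t'|\ge r$. For large $N$,*

$$\frac1N\sum_{\omega\in S_i}(\cos t\omega_1-\cos t'\omega_1)^2\gtrsim2^{-id}\min(1,2^{-i}r)^4.$$

*Proof.* Uniformly in $x>0$, the set of $u\in[1/2,1]$ with $|\sin xu|<\varepsilon\min(1,x)$ has measure $O(\varepsilon)$. Choosing $\varepsilon$ small gives, for $x\ge y>0$,

$$\int_{1/2}^1\sin^2(xu)\sin^2(yu)\,du\gtrsim\min(1,y)^4.$$

Put $\lambda=\pi2^{-i}$, $x=(t+t')\lambda/2$ and $y=|t-t'|\lambda/2\ge2^{-i}r$. Restrict the sum to $\lambda/2<\omega_1\le\lambda$, write the difference of cosines as a product of sines, and pass to the Riemann integral. ∎

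At fixed $\rho$, Section III uses only finitely many triples $(i,t,t')$, so one lower bound on $\min n_i$ serves for all of them.

**Lemma 3** (Gaussian Mixtures Are Low-Pass)**.** *Uniformly in $s>0$ and $\omega\in[-\pi,\pi]^d$,*

$$\sum_{v\in\mathbb Z^d}e^{-\|v\|_2^2/s^2}e^{-i\omega\cdot v}\asymp\max(1,s)^de^{-s^2\|\omega\|_2^2/4}.$$

*Consequently, the periodization of any nonzero summable kernel $\int e^{-\|v\|_2^2/s^2}\mu(ds)$, with $\mu\ge0$, is $\Gamma_d$-low-pass for a constant $\Gamma_d$ independent of $\mu$.*

*Proof.* Both sides factor over coordinates, so take $d=1$. For $s\le1$, the left side lies in $[0.2,1.8]$. For $s\ge1$, Poisson summation writes it as $\sqrt\pi s\sum_ke^{-s^2(\omega+2\pi k)^2/4}$. This is comparable to its $k=0$ term, because $(\omega+2\pi k)^2-\omega^2\ge4\pi^2|k|(|k|-1)$.

The spectrum of a mixture is thus comparable to a nonincreasing function of $\|\omega\|_2$. Since $|\omega'|\ge\sqrt d\,|\omega|$ implies $\|\omega'\|_2\ge\|\omega\|_2$, condition (2) follows. ∎

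## References

[1] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[2] M. Ramezanali, P. P. Mitra, and A. M. Sengupta, "Mean field analysis of sparse reconstruction with correlated variables," *Proc. EUSIPCO*, 2016.

[3] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," arXiv:2007.13716.

[5] H. Huang, "LASSO risk and phase transition under dependence," arXiv:2103.16035.

[6] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[7] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," arXiv:1106.0365.

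[8] A. Barvinok, S. J. Lee, and I. Novik, "Explicit constructions of centrally symmetric $k$-neighborly polytopes and large strictly antipodal sets," arXiv:1203.6867.

[9] M. Genzel, M. März, and R. Seidel, "Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery," arXiv:2001.09952.

[10] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," arXiv:1802.08464.

[11] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[13] A. Gogatishvili and L. Pick, "Discretization and anti-discretization of rearrangement-invariant norms," *Publ. Mat.*, vol. 47, 2003.

[14] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

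[15] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[16] P. X. Gallagher, "A large sieve density estimate near $\sigma=1$," *Invent. Math.*, vol. 11, 1970.
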